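# The cost of an estimated error density in deconvolution on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a density on $[0,1]$ from $n$ observations contaminated by additive noise and $m$ independent observations of the noise. The density has Sobolev smoothness $p>1$ on the interval and may jump at the end points. The noise is ordinary smooth of degree $a\ge1$. On the real line, estimating the error density adds only $1/m$ to the quadratic risk when $p\ge a$. We show that on the interval, over classes of sufficiently large radius, the minimax cost is $m^{-2p/(2p+2a-1)}$. We then suppose that the two end values are bounded away from zero, with absolute log-ratio at most $\ell$, and that the noise remains ordinary smooth under exponential tilts of size up to $\tau$. We find the minimax rate for all $\ell>0$ and $\tau\ge0$, up to logarithmic factors for some values of $\ell/\tau$. The cost is unchanged if $\ell>\tau$ and drops to $1/m$ if $\ell<\tau/2$. In between, the exponents vary continuously with $\ell/\tau$.

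**Keywords:** inverse problem, deconvolution, unknown operator, boundary, minimax rate.

**JEL Classification:** C14

## 1 Introduction

When a function $\varphi$ is recovered from an equation $r=T\varphi$ whose operator is estimated, the cost of that estimation depends on what is known about $T$. Johannes, Van Bellegem, and Vanhems (2007) distinguish two situations. Let $\varphi$ have smoothness $p$ in a Hilbert scale, let $T$ be smoothing of degree $a$, and let $\gamma$ measure the squared error in $T$. If the *reduced form* is known, that is, if $T$ and the scale are diagonal in the same known coordinates, their bound on the quadratic risk contains the term $\gamma^{1\wedge p/a}$. Otherwise it contains the larger term $\gamma^{p/(p+a)}$.

Their leading example of the first situation is deconvolution. One observes $n$ copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ and $\varepsilon$ are independent, and a separate sample of $m$ copies of $\varepsilon$. If the density $f_X$ lies in a Sobolev ball on the real line, the minimax rate is

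$$n^{-2p/(2p+2a+1)}+m^{-(1\wedge p/a)} \tag{1.2}$$

(Neumann (1997), Johannes (2009)). The first term is the rate for a known error density (Fan (1993)), so a small error sample is enough.

Economic variables often have a bounded range, and their densities need not vanish at its ends. Convolution is then still diagonal in the Fourier domain, but smoothness on the interval is not. We ask which of the two bounds describes this problem.

Neither does. For $p>1$ and $a\ge1$, the minimax rate over a large Sobolev ball of densities on $[0,1]$ is

$$n^{-2p/(2p+2a+1)}+m^{-2p/(2p+2a-1)}. \tag{1.3}$$

The second term is never parametric, and it is close to the bound for an unknown reduced form.

The jumps can also help. Two jumps create a row of complex zeros in the characteristic function of $X$, at height $\log\{f_X(1)/f_X(0)\}$. If the noise has light tails and no zeros of its own at that height, the $Y$-sample locates this row. The rate therefore depends on the ratio of the two end values. Theorem 3.3 determines this dependence, up to logarithmic factors in a stated range.

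Deconvolution with an error sample was studied by Diggle and Hall (1993), and adaptive estimators are given by Comte and Lacour (2011) on the line and Johannes and Schwarz (2013) on the circle. Hoffmann and Reiss (2008) treat general noisy operators, and Delattre, Hoffmann, Picard, and Vareschi (2012) treat block diagonal ones. Boundaries are considered by Zhang and Karunamuni (2000) for a known error density. Closest to our setting, Vareschi (2015) and Comte and Mabon (2017) use Laguerre expansions on the half-line with an estimated operator. Meister (2007) and Gassiat, Le Corff, and Lehéricy (2022) use analytic continuation to weaken the required knowledge of the noise, at logarithmic rates. Separating convolution factors by their complex zeros is an old idea in image restoration (Lane and Bates (1987)). To our knowledge, neither (1.3) nor the dependence of the rate on the end values appears in this literature.

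Section 2 gives the assumptions and Section 3 the upper and lower bounds. Section 4 applies them to derivatives and to the choice of $m$. The proofs are collected in the appendices.

## 2 Structural assumptions

### 2.1 Definition

Write $\mathcal Fg(z)=\int e^{izx}g(x)\,dx$ and $\langle z\rangle=1+|z|$ for complex $z$. Functions on $[0,1]$ are extended by zero. Put $\lambda=\mathcal Ff_\varepsilon$ and $\Phi=\mathcal Ff_Y=\lambda\,\mathcal Ff_X$.

Let $H_s$ be the Sobolev space of order $s$ on $[0,1]$, with no periodicity or boundary condition. Its norm is $\|\cdot\|_s$, and $\|\cdot\|=\|\cdot\|_0$. Throughout,

$$p>1,\qquad a\ge1,\qquad \ell>0,\qquad \tau\ge0,\qquad n,m\ge2 .$$

Let $\mathcal X$ be the set of probability densities $f$ on $[0,1]$ with $\|f\|_p\le\rho$, and let

$$\mathcal X_\ell=\Big\{f\in\mathcal X:\ f(0)\wedge f(1)\ge1/\rho,\ \ \big|\log\{f(1)/f(0)\}\big|\le\ell\Big\}. \tag{2.1}$$

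Let $\mathcal E_\tau$ be the set of error densities such that

$$\mathbb Ee^{\tau|\varepsilon|}\le L,\qquad L^{-1}\le\langle z\rangle^a|\lambda(z)|\le L\quad\text{for }|\operatorname{Im}z|\le\tau . \tag{2.2}$$

We assume that $\rho$ exceeds a constant depending on $(p,\ell,\tau)$ and that $L$ exceeds a constant depending on $(a,\tau)$. For $0\le s<p$ the minimax risk is

$$\mathcal R_s=\inf_{\tilde f}\ \sup_{f_X\in\mathcal X_\ell,\ f_\varepsilon\in\mathcal E_\tau}\mathbb E\|\tilde f-f_X\|_s^2,$$

where $\tilde f$ may use both samples. The letters $c,C$ denote positive constants depending only on $s$ and the parameters of the classes. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Connection to the finitely smoothing case

For $\tau=0$, condition (2.2) is the usual assumption of an ordinary smooth error, which is the finitely smoothing case of Johannes, Van Bellegem, and Vanhems (2007, Section 4.1). For $\tau>0$ it imposes that assumption on every tilted density proportional to $e^{yx}f_\varepsilon(x)$, $|y|\le\tau$.

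For $L$ large, the gamma law with shape $a$ and the Laplace law ($a=2$) satisfy (2.2) if their rate parameter exceeds $\tau$. The same holds after adding an independent compound Poisson variable with bounded jumps.

### 2.3 Connection to the zeros of the characteristic function

For $g\in H_1$, integration by parts gives

$$-iz\,\mathcal Fg(z)=g(0)-g(1)e^{iz}+\mathcal Fg'(z). \tag{2.3}$$

In particular $|\mathcal Fg(z)|\le C_1/\langle z\rangle$ for $g\in\mathcal X$ and $|\operatorname{Im}z|\le\tau$.

For $g\in\mathcal X_\ell$ the last term of (2.3) is negligible at high frequencies. This locates zeros of $\mathcal Fg$, a classical fact (cf. Titchmarsh (1926)). Put $\alpha=(p-1)\wedge1$. By Lemma A.1 there are constants $k_0$ and $C_0$ such that, for every integer $k$ with $|k|>k_0$, the function $\mathcal Fg$ has a unique zero $z_k(g)$ satisfying

$$\big|z_k(g)-2\pi k-i\log\{g(1)/g(0)\}\big|\le C_0|k|^{-\alpha}<1/4 . \tag{2.4}$$

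We enlarge $k_0$ finitely many times in the proofs, keeping $C_0$ fixed.

The accuracy with which $\Phi$ can be estimated at height $x>0$ is governed by

$$\omega(x)=\begin{cases}1,&x\le\tau/2,\\ 2(1-x/\tau),&\tau/2<x<\tau,\\ 0,&x\ge\tau.\end{cases}$$

Indeed, (2.2) guarantees a variance for $e^{x|Y|}$ up to $x=\tau/2$, and a mean up to $x=\tau$. We write

$$\omega=\omega(\ell),\qquad \nu=(2a+2)\omega-1,\qquad \ell_k=\ell+C_0|k|^{-\alpha},\qquad \omega_k=\omega(\ell_k).$$

## 3 Main results

### 3.1 Risk bound for a minimum contrast estimator

Let $\hat\Phi$ and $\hat\lambda$ be the empirical characteristic functions of the two samples. Away from the real axis we discard large observations. Fix a smooth $\psi\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(x-j)=1$. For $\tau>0$ and $1\le|k|^{2a+2}\le n$, define

$$\tilde\Phi_k(z)=\frac1n\sum_{l=1}^ne^{izY_l}\sum_{|j|\le B_k}\psi(Y_l-j),\qquad B_k=\frac1\tau\log\frac{n}{|k|^{2a+2}} .$$

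Given integers $k_0\le J\le N$, let $\hat f$ minimize over $g\in\mathcal X_\ell$ the contrast

$$\Gamma(g)=\int_{|t|\le4\pi J}\langle t\rangle^{2a}\big|\hat\Phi(t)-\hat\lambda(t)\mathcal Fg(t)\big|^2dt+\sum_{J<|k|\le N}|k|^{2a}\big|\tilde\Phi_k(z_k(g))\big|^2. \tag{3.1}$$

The integral uses the error sample at low frequencies. The sum asks that the zeros of $\mathcal Fg$ be zeros of $\Phi$, and it uses the $Y$-sample only. A measurable minimizer exists because $\mathcal X_\ell$ is compact in $C[0,1]$ and $\Gamma$ is continuous there, by Hurwitz's theorem.

**Theorem 3.1.** *Suppose that $f_X\in\mathcal X_\ell$ and $f_\varepsilon\in\mathcal E_\tau$. Suppose either that $J=N$, or that $\ell<\tau$ and $N^{2a+2}\le n$. Then*

$$\mathbb E\|\hat f-f_X\|^2\le C\Big\{N^{-2p}+\frac{J^{2a+1}}n+\frac{J^{2a-1}}m+\sum_{J<k\le N}\frac1{k^2}\Big(\frac{k^{2a+2}}n\Big)^{\omega_k}\Big\}, \tag{3.2}$$

*where the sum is multiplied by $(\log n)^2$ if $\ell=\tau/2$. If $J=N$, the class $\mathcal X_\ell$ may be replaced by $\mathcal X$ in both the assumption and the minimization.*

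### 3.2 Lower bound

Define

$$S_s=\sup_{t\ge1}\ t^{2s}\min\Big\{t^{-2p},\ \frac{t^{2a-1}}m,\ \frac{t^\nu}{n^\omega}\Big\}. \tag{3.3}$$

**Theorem 3.2.** *Under the assumptions of Section 2.1, for $0\le s<p$,*

$$\mathcal R_s\ge c\big\{n^{-2(p-s)/(2p+2a+1)}+m^{-1}+S_s\big\},$$

*where $S_s$ is divided by $(\log n)^2$ if $\ell=\tau$.*

**Remark 3.1.** (i) The proof perturbs the density proportional to $e^{-\ell x}$ and compensates by changing $f_\varepsilon$. The jump at $0$ allows a small change of $f_\varepsilon$ to cancel the perturbation in $f_Y$. The jump at $1$ then produces an echo, shifted by one unit and damped by $e^{-\ell}$, which must be cancelled in turn. If $\ell>\tau$, this can go on indefinitely. If $\ell<\tau$, condition (2.2) forces it to stop, and the $Y$-sample may detect the last echo.

(ii) The three entries of (3.3) bound the squared size of a perturbation at frequencies of order $t$. The first comes from smoothness, the second from the error sample, and the third from the last echo.

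(iii) The densities used for the term $S_s$ all coincide near both end points. Knowing $f_X$ near the boundary would therefore not remove this term.

### 3.3 Minimax rate

**Theorem 3.3.** *Under the assumptions of Section 2.1, put $\ell_*=\tau\{1-1/(4a+4)\}$. If $\ell\ne\tau/2$ and $\ell\notin[\ell_*,\tau]$, then*

$$\mathcal R_0\asymp n^{-2p/(2p+2a+1)}+m^{-1}+S_0 . \tag{3.4}$$

*For the remaining values of $\ell$, (3.4) holds up to a power of $\log n$. With $\vartheta=-\nu/(2a-1-\nu)$ when $\nu\le0$, the term $S_0$ in (3.4) may be replaced as follows.*

| Range | Replacement for $S_0$ |
|---|---|
| $\ell\le\tau/2$ | $0$ |
| $\tau/2<\ell<\ell_*$ | $m^{-2p/(2p+2a-1)}\wedge n^{-2p\omega/(2p+\nu)}$ |
| $\ell_*\le\ell<\tau$ | $m^{-2p/(2p+2a-1)}\wedge m^{-\vartheta}n^{-\omega(1-\vartheta)}$ |
| $\ell\ge\tau$ | $m^{-2p/(2p+2a-1)}$ |

**Remark 3.2.** (i) If $\ell<\tau/2$, the error sample contributes $1/m$ even when $p<a$. This is smaller than the corresponding term of (1.2), although the reduced form is unknown.

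(ii) For $\tau/2<\ell<\tau$, the rate is not the sum of a term in $n$ and a term in $m$. The $Y$-sample can partly replace the error sample.

(iii) We do not determine the logarithmic factors at $\ell=\tau/2$ or on $[\ell_*,\tau]$. The estimator requires the interval and the parameters of the classes to be known, and we do not study adaptation or computation.

## 4 Examples

### 4.1 Ordinary smooth errors and derivatives

The first example includes the classical error class, which has no tail condition.

**Corollary 4.1.** *Under the assumptions of Section 2.1, let $\ell>\tau$, as is always the case for $\tau=0$. Then for $0\le s<p$,*

$$\mathcal R_s\asymp n^{-2(p-s)/(2p+2a+1)}+m^{-2(p-s)/(2p+2a-1)} .$$

*The same rate holds with $\mathcal X$ in place of $\mathcal X_\ell$.*

**Remark 4.1.** For integer $s$, the risk $\mathcal R_s$ covers the derivatives of $f_X$ up to order $s$. Any fixed $\tau$ is allowed for the ball $\mathcal X$, provided $\rho$ is large enough. Exponential moments of the noise therefore do not improve the rate without a further restriction on $f_X$.

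### 4.2 Size of the error sample

We now ask how large $m$ must be for the estimation of $f_\varepsilon$ to be negligible. The answer changes abruptly at $\ell=\tau/2$.

**Corollary 4.2.** *Under the assumptions of Section 2.1, let $m=m(n)$ and $\ell\ne\tau/2$. Then $\mathcal R_0=O(n^{-2p/(2p+2a+1)})$ if and only if $\liminf m/n^\kappa>0$, where*

$$\kappa=\frac{2p}{2p+2a+1}\quad\text{if }\ell<\tau/2,\qquad\qquad \kappa=\frac{2p+2a-1}{2p+2a+1}\quad\text{if }\ell>\tau/2 .$$

**Remark 4.2.** Take $p=a=2$, so that the error class contains Laplace laws. The rate for a known error density is $n^{-4/9}$. On the real line it is reached with $m\asymp n^{4/9}$. On the interval, $m$ must be at least of order $n^{7/9}$ as soon as $\ell>\tau/2$.

For $\ell=3\tau/4$, Theorem 3.3 gives

$$\mathcal R_0\asymp\begin{cases}m^{-1},&m\le n^{1/3},\\ n^{-1/3},&n^{1/3}\le m\le n^{7/12},\\ m^{-4/7},&n^{7/12}\le m\le n^{7/9},\\ n^{-4/9},&m\ge n^{7/9}.\end{cases}$$

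Thus additional error observations first improve the rate, then have no effect over a polynomial range of $m$, and then improve it again.

## A Proofs of Section 3

We use the standard interpolation inequalities between the norms $\|\cdot\|_s$, and the inequality $\sup|h|^2\le C\|h\|\,\|h\|_1$.

**Lemma A.1.** *There are $k_0$ and $C_0$ such that, for $g\in\mathcal X_\ell$ and $|k|>k_0$, the function $\mathcal Fg$ has exactly one zero within distance $1/4$ of $\zeta_k=2\pi k+i\log\{g(1)/g(0)\}$. This zero satisfies (2.4).*

**Proof.** Let $|\operatorname{Im}z|\le\ell+1$. The functional $u\mapsto\mathcal Fu(z)$ has norm at most $C$ on $H_0$ and, by (2.3), at most $C/|z|$ on $H_1$. Since $g'\in H_\alpha$, interpolation gives $|\mathcal Fg'(z)|\le C|z|^{-\alpha}$. On the disc $|z-\zeta_k|\le1/4$,

$$|g(0)-g(1)e^{iz}|=g(0)\,|1-e^{i(z-\zeta_k)}|\ge|z-\zeta_k|/(2\rho).$$

Rouché's theorem applied to (2.3) gives exactly one zero when $|k|$ is large. Comparing the two bounds at that zero gives (2.4). □

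The middle step of the next proof is the perturbation argument for nonharmonic Fourier series that goes back to Paley and Wiener (see Young (1980)).

**Lemma A.2.** *Let $h\in H_p$, $\beta\in[-\ell,\ell]$ and $k_0\le J\le N$. Put $\zeta_k=2\pi k+i\beta$, and suppose $|z_k-\zeta_k|\le1/4$ for $J<|k|\le N$. Then*

$$\|h\|^2\le C\Big\{\int_{|t|\le4\pi J}|\mathcal Fh(t)|^2dt+\sum_{J<|k|\le N}|\mathcal Fh(z_k)|^2+N^{-2p}\|h\|_p^2\Big\}.$$

**Proof.** Put $\tilde h(x)=e^{-\beta x}h(x)$, so that $\|\tilde h\|\asymp\|h\|$. The numbers $\mathcal Fh(\zeta_k)$ are the Fourier coefficients of $\tilde h$. Hence $\|\tilde h\|\le A_1+A_2+A_3$, where $A_1,A_2,A_3$ are their Euclidean norms over $|k|\le J$, $J<|k|\le N$ and $|k|>N$.

Let $\chi_1$ be smooth, compactly supported and equal to one on $[0,1]$. Then

$$\mathcal Fh(\zeta_k)=\frac1{2\pi}\int\mathcal Fh(t)\,\mathcal F\chi_1(\zeta_k-t)\,dt,\qquad|\mathcal F\chi_1(\zeta_k-t)|\le C\langle2\pi k-t\rangle^{-3}.$$

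For $|k|\le J$ and $|t|>4\pi J$, the kernel is at most $CJ^{-1}\langle2\pi k-t\rangle^{-2}$. Schur's test gives

$$A_1\le C\Big(\int_{|t|\le4\pi J}|\mathcal Fh|^2\Big)^{1/2}+CJ^{-1}\|h\|.$$

The last term is at most $\|\tilde h\|/4$ if $k_0$ is large.

Next, $\mathcal Fh(z_k)-\mathcal Fh(\zeta_k)=\sum_{j\ge1}\{i(z_k-\zeta_k)\}^j\,\mathcal F(x^jh)(\zeta_k)/j!$. By Parseval's identity and $e^{1/4}-1<1/3$,

$$A_2\le\Big(\sum_{J<|k|\le N}|\mathcal Fh(z_k)|^2\Big)^{1/2}+\|\tilde h\|/3 .$$

Finally, (2.3) and Parseval's identity give $A_3\le C(N^{-1/2}\sup|h|+N^{-1}\|h\|_1)$. With $M=N^{-p}\|h\|_p$, interpolation and Young's inequality yield

$$A_3\le C\big(\|h\|^{1-1/(2p)}M^{1/(2p)}+\|h\|^{1-1/p}M^{1/p}\big)\le\|\tilde h\|/4+CM .$$

Add the three bounds and absorb $\frac56\|\tilde h\|$ into the left side. □

**Lemma A.3.** *Let $f_X\in\mathcal X$, $f_\varepsilon\in\mathcal E_\tau$, $\ell<\tau$, $|k|>k_0$ and $x_k:=|k|^{2a+2}/n\le1$. Put $Q_k=\{z:|\operatorname{Re}z-2\pi k|\le1,\ |\operatorname{Im}z|\le\ell_k\}$. Then*

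$$\mathbb E\sup_{Q_k}|\tilde\Phi_k-\Phi|^2\le C|k|^{-2a-2}x_k^{\omega_k},$$

*with an additional factor $(\log n)^2$ if $\ell=\tau/2$.*

**Proof.** Take $k_0$ so large that $\ell_k\le(\ell+\tau)/2$, and also $\ell_k\le(\ell+\tau/2)/2$ if $\ell<\tau/2$. Let $\phi_j(z)=\mathbb E\,\psi(Y-j)e^{izY}$, with empirical version $\hat\phi_j$. Then $\Phi=\sum_j\phi_j$ on $Q_k$, and $\tilde\Phi_k=\sum_{|j|\le B_k}\hat\phi_j$.

*Bias.* With $y=\tau\operatorname{sign}(j)$, Parseval's formula gives

$$\phi_j(z)=\frac1{2\pi}\int\Phi(t-iy)\,e^{i(z+iy-t)j}\,\mathcal F\psi(z+iy-t)\,dt .$$

Here $|\Phi(t-iy)|\le C\langle t\rangle^{-a-1}$ by (2.2) and (2.3), and $\mathcal F\psi$ decreases rapidly in every horizontal strip. Thus $\sup_{Q_k}|\phi_j|\le C|k|^{-a-1}e^{(\ell_k-\tau)|j|}$. Since $e^{-\tau B_k}=x_k$,

$$\sup_{Q_k}\Big|\sum_{|j|>B_k}\phi_j\Big|^2\le C|k|^{-2a-2}x_k^{2(1-\ell_k/\tau)}\le C|k|^{-2a-2}x_k^{\omega_k}.$$

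*Variance.* We have $\mathbb P(|Y-j|<1)\le Ce^{-\tau|j|}$. Hence the entire function $e^{-izj}(\hat\phi_j-\phi_j)(z)$ has second moment at most $Ce^{-\tau|j|}/n$ for $|\operatorname{Im}z|\le\tau+1$. By the mean value inequality, its squared supremum on $Q_k$ is at most $C$ times the integral of its squared modulus over the unit neighbourhood of $Q_k$. Minkowski's inequality then gives

$$\mathbb E\sup_{Q_k}\Big|\sum_{|j|\le B_k}(\hat\phi_j-\phi_j)\Big|^2\le\frac Cn\Big(\sum_{|j|\le B_k}e^{(\ell_k-\tau/2)|j|}\Big)^2 .$$

If $\ell<\tau/2$, this is at most $C/n=C|k|^{-2a-2}x_k$. If $\ell>\tau/2$, it is at most $Cn^{-1}x_k^{1-2\ell_k/\tau}=C|k|^{-2a-2}x_k^{\omega_k}$. If $\ell=\tau/2$, the latter bound holds with the factor $(2B_k+1)^2\le C(\log n)^2$. □

**Proof of Theorem 3.1.** Put $e(t)=|\hat\Phi(t)-\Phi(t)|+C_1\langle t\rangle^{-1}|\hat\lambda(t)-\lambda(t)|$ and

$$\Delta=\int_{|t|\le4\pi J}\langle t\rangle^{2a}e(t)^2dt+\sum_{J<|k|\le N}|k|^{2a}\sup_{Q_k}|\tilde\Phi_k-\Phi|^2 .$$

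Let $\Gamma_0(g)$ be (3.1) with both $\hat\Phi-\hat\lambda\mathcal Fg$ and $\tilde\Phi_k$ replaced by $\lambda\,\mathcal F(f_X-g)$. The first replacement changes the function by at most $e(t)$. For the second, note that $z_k(g)\in Q_k$ and that $\lambda\,\mathcal F(f_X-g)=\Phi$ at $z_k(g)$. Therefore $|\Gamma(g)^{1/2}-\Gamma_0(g)^{1/2}|\le\Delta^{1/2}$ for every $g$ in the class.

Since $\Gamma_0(f_X)=0$ and $\Gamma(\hat f)\le\Gamma(f_X)$, we obtain $\Gamma_0(\hat f)\le4\Delta$. Apply Lemma A.2 with $h=f_X-\hat f$ and $z_k=z_k(\hat f)$. By the lower bound in (2.2),

$$\|\hat f-f_X\|^2\le C(\Delta+N^{-2p}).$$

Now $\mathbb Ee(t)^2\le C(n^{-1}+\langle t\rangle^{-2}m^{-1})$, and Lemma A.3 bounds the rest of $\mathbb E\Delta$. This proves (3.2). If $J=N$, no zeros are used, and the argument applies to $\mathcal X$ with $\beta=0$. □

We turn to the lower bound, where the constants do not depend on $\rho$ or $L$. Put $b=\tau+1$, and let $G$ be the gamma density with shape $a$ and rate $b+1$. Then $|\mathcal FG(z)|\asymp\langle z\rangle^{-a}$ for $|\operatorname{Im}z|\le b$. Given positive weights with $\sum_{j=0}^Bw_je^{\tau j}\le1/4$, define

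$$w(x)=\sum_{j=0}^Bw_je^{-b|x-j|},\qquad\mu=\Big(1-\int w\Big)\sum_{l\ge0}w^{\star l}, \tag{A.1}$$

where $w^{\star0}$ is the unit mass at zero. Since $\int e^{\tau|x|}w\le1/2$, $\mu$ is a probability measure.

**Lemma A.4.** *The following statements hold, with constants depending only on $(a,\tau)$.*

*(i) There is $c_0>0$ with this property. Let $v$ be real, with $\int v=0$, $|v|\le c_0w$, and $|\mathcal Fv|\le|\mathcal FG|/2$ for $|\operatorname{Im}z|\le\tau$. Then $g_v=\mu\star(G+v)$ belongs to $\mathcal E_\tau$. Moreover, $g_v$ and $f\star g_v$ are at least $c\,\mu\star w$ for every density $f$ on $[0,1]$.*

*(ii) For real integrable $v$, we have $\int(\mu\star v)^2/(\mu\star w)\le\int v^2/w$.*

*(iii) Let $v$ be real with $\int e^{b|x|}|v|<\infty$. Suppose that $|\mathcal Fv(t-iy)|\le e^{yj}D(t)$ for all $t\in\mathbb R$ and $|y|\le b$. Then*

$$|v(x)|\le e^{-b|x-j|}\int D\quad\text{a.e.},\qquad\int v(x)^2e^{b|x-j|}dx\le\int D^2 .$$

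**Proof.** (i) We have $\int e^{\tau|x|}d\mu\le2$. On the strip $|\operatorname{Im}z|\le\tau$, the modulus of $\mathcal F\mu=(1-\int w)/(1-\mathcal Fw)$ lies in $[1/3,2]$.

The inequality $w(x-u)\ge e^{-b|u|}w(x)$ gives $f\star w\ge e^{-b}w$ and $G\star w\ge2c_0w$, where $2c_0=\int e^{-bu}G(u)\,du$. Since $\mu\ge\mu\star w$ as measures, $\mu\star G\ge2c_0\,\mu\star w$. Hence

$$c_0\,\mu\star w\le\tfrac12\,\mu\star G\le g_v\le\tfrac32\,\mu\star G .$$

So $g_v$ is a density, it satisfies (2.2) for $L$ large, and the two lower bounds hold.

(ii) By the Cauchy–Schwarz inequality, $(\mu\star v)^2\le(\mu\star w)\,\{\mu\star(v^2/w)\}$. Divide by $\mu\star w$ and integrate.

(iii) Apply Fourier inversion to $e^{y(x-j)}v(x)$ with $y=\pm b$, and Plancherel's identity with $y=\pm b/2$. □

The next lemma inverts a convolution by a truncated geometric series. Belomestny and Goldenshluger (2021) use such series to build estimators. Here the series is used to build error densities.

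**Lemma A.5.** *There are $d_0,C_2>0$ with the following property. Let $N\ge1$ and $B\ge0$ be integers, with $B=0$ if $\ell\le\tau/2$. For $\eta>0$ put $\bar\ell=\ell-C_2\eta$ and $\Lambda=\sum_{j=0}^Be^{(\tau-\bar\ell)j}$. Suppose that each of*

$$\eta N^{p-1/2},\qquad\eta\Lambda,\qquad m\eta^2N^{-2a}\,\mathbb 1\{B>0\},\qquad n\eta^2N^{-2a-2}\Lambda e^{-\bar\ell B} \tag{A.2}$$

*is at most $d_0$. Then $\mathcal R_s\ge c\,\eta^2N^{2s-1}$.*

**Proof.** *Step 1: the densities of $X$.* Let $f_*(x)=c_*e^{-\ell x}$ be a density on $[0,1]$. Let $\chi$ be smooth with values in $[0,1]$, supported in $(0,1)$, symmetric about $1/2$, and equal to one on $[1/4,3/4]$. For signs $\theta=(\theta_N,\dots,\theta_{2N-1})$ put

$$f_\theta=f_*+u_\theta,\qquad u_\theta(x)=\frac\eta N\,\chi(x)\sum_{k=N}^{2N-1}\theta_k\sin(4\pi kx).$$

By symmetry $\int u_\theta=0$. Also $|u_\theta|\le\eta$ and $\|u_\theta\|_p\le C\eta N^{p-1/2}$, and $u_\theta$ vanishes near the end points. Hence $f_\theta\in\mathcal X_\ell$ if $d_0$ is small and $\rho$ is large.

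If $\theta$ and $\theta'$ differ in $K$ coordinates, then

$$\|f_\theta-f_{\theta'}\|_s\asymp\eta N^{s-1}\sqrt K . \tag{A.3}$$

For integer $s$, this follows from Leibniz's rule and the orthogonality of the trigonometric functions on $[0,1]$ and on $[1/4,3/4]$. For other $s$, the upper bound follows by interpolation. The lower bound follows by interpolating the norm of order $\lceil s\rceil$ between those of orders $s$ and $\lceil s\rceil+1$.

*Step 2: the compensation.* Put

$$q=e^{iz-\ell},\qquad U_\theta=\mathcal Fu_\theta,\qquad V_\theta=(\ell-iz)U_\theta/c_*,\qquad P_\theta=q-V_\theta .$$

Then $\mathcal Ff_*=c_*(1-q)/(\ell-iz)$ and $\mathcal Ff_\theta=c_*(1-P_\theta)/(\ell-iz)$. Summing the geometric series gives

$$\mathcal Ff_\theta\cdot\Big(1-V_\theta\sum_{0\le j<B}P_\theta^j\Big)=\mathcal Ff_*+U_\theta P_\theta^B . \tag{A.4}$$

Define $v_{\theta,j}$ and $h_\theta$ by

$$\mathcal Fv_{\theta,j}=-\mathcal FG\,V_\theta P_\theta^j,\qquad\mathcal Fh_\theta=\mathcal FG\,U_\theta P_\theta^B,$$

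and let $v_\theta=\sum_{j<B}v_{\theta,j}$. Each of these is the convolution of $G$ with a real, smooth, compactly supported function of integral zero. In (A.1) choose

$$w_j=\frac{e^{-\bar\ell j}}{8\Lambda}+\frac{(1-e^{\tau/2-\ell})_+}8\,e^{-(\ell+\tau/2)j},$$

so that $\sum w_je^{\tau j}\le1/4$. The error density will be $g_\theta=\mu\star(G+v_\theta)$. By (A.4),

$$f_\theta\star g_\theta=\mu\star G\star f_*+\mu\star h_\theta . \tag{A.5}$$

*Step 3: bounds in the strip.* Let $z=t-iy$ with $|y|\le b$, and put $D_k(t)=\langle|t|-4\pi k\rangle^{-2a-4}$. For $N\le k<2N$, both $\langle t\rangle/N$ and $N/\langle t\rangle$ are at most $C\langle|t|-4\pi k\rangle$. Consequently

$$\int\langle t\rangle^{-r}D_k(t)\,dt\le CN^{-r},\qquad0\le r\le2a+2 . \tag{A.6}$$

From now on let $\theta'$ differ from $\theta$ in coordinate $k$ only. The rapid decay of $\mathcal F\chi$ gives

$$\langle t\rangle|U_\theta|+|V_\theta|\le C\eta\sum_{l=N}^{2N-1}D_l\le C\eta,\qquad\langle t\rangle|U_\theta-U_{\theta'}|+|V_\theta-V_{\theta'}|\le C\eta D_k .$$

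Since $|q|=e^{y-\ell}$ is bounded away from zero, $|P_\theta|\le e^{y-\ell}(1+C\eta)$. Moreover,

$$|P_\theta^j-P_{\theta'}^j|\le Cj\eta D_k\,e^{(y-\ell)j}(1+C\eta)^j .$$

Choose $C_2$ so that $(1+C\eta)^j(1+Cj\eta)\le e^{C_2\eta j}$ for all $j$. Then

$$\begin{aligned}|V_\theta P_\theta^j|&\le C\eta\,e^{(y-\bar\ell)j}\textstyle\sum_lD_l,\\ |V_\theta P_\theta^j-V_{\theta'}P_{\theta'}^j|&\le C\eta\,e^{(y-\bar\ell)j}D_k,\\ |U_\theta P_\theta^B-U_{\theta'}P_{\theta'}^B|&\le C\eta\,e^{(y-\bar\ell)B}\langle t\rangle^{-1}D_k .\end{aligned} \tag{A.7}$$

*Step 4: the error densities are admissible.* By (A.6), the first line of (A.7) and Lemma A.4(iii),

$$|v_{\theta,j}(x)|\le C\eta N^{1-a}e^{-\bar\ell j}e^{-b|x-j|}.$$

As $a\ge1$, this gives $|v_\theta|\le C\eta\Lambda w$. For $|y|\le\tau$, the same line of (A.7) gives $|\mathcal Fv_\theta|\le C\eta\Lambda|\mathcal FG|$. Hence Lemma A.4(i) applies for $d_0$ small, and $g_\theta\in\mathcal E_\tau$.

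*Step 5: divergences.* If $B=0$, then $g_\theta=g_{\theta'}$. Otherwise $\ell>\tau/2$, and $2\bar\ell-\ell-\tau/2\ge(\ell-\tau/2)/2$ for $d_0$ small. Lemma A.4(i) and (ii), followed by the Cauchy–Schwarz inequality, give

$$\chi^2(g_\theta,g_{\theta'})\le C\sum_{j<B}\frac1{w_j}\int(v_{\theta,j}-v_{\theta',j})^2e^{b|x-j|}dx .$$

Use Lemma A.4(iii), (A.6), (A.7) and the second part of $w_j$ to obtain

$$\chi^2(g_\theta,g_{\theta'})\le C\eta^2N^{-2a}\sum_{j\ge0}e^{(\ell+\tau/2-2\bar\ell)j}\le C\eta^2N^{-2a}.$$

In the same way, (A.5), the last line of (A.7) and the first part of $w_B$ give

$$\chi^2(f_\theta\star g_\theta,\ f_{\theta'}\star g_{\theta'})\le\frac C{w_B}\int(h_\theta-h_{\theta'})^2e^{b|x-B|}dx\le C\eta^2N^{-2a-2}\Lambda e^{-\bar\ell B}.$$

The Kullback–Leibler divergence is additive and is bounded by the $\chi^2$ divergence. By (A.2), its value between neighbouring joint laws of the two samples is at most $1/2$ for $d_0$ small.

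Under this condition, Assouad's lemma states that every estimator of $\theta$ has worst-case expected Hamming error at least $N/4$ (Tsybakov (2009), Theorem 2.12). Given $\tilde f$, take $\hat\theta$ to minimize $\|\tilde f-f_{\hat\theta}\|_s$. Then $\|f_{\hat\theta}-f_\theta\|_s\le2\|\tilde f-f_\theta\|_s$, and (A.3) gives the result. □

**Proof of Theorem 3.2.** Below, $d>0$ is a sufficiently small constant.

*The first term.* Apply Lemma A.5 with $B=0$, $N=\lceil n^{1/(2p+2a+1)}\rceil$ and $\eta=dN^{1/2-p}$.

*The term $S_s$.* If $\ell\le\tau/2$, then $\omega=1$ and $\nu=2a+1$, so $S_s$ is at most the first term. Otherwise fix an integer $N\ge1$ and put

$$\xi^2=\min\big\{N^{1-2p},\ N^{2a}/m,\ (N^{2a+2}/n)^\omega\big\}\le1 .$$

For $\eta\le d\xi$, the first and third quantities in (A.2) are small. We choose $\eta$ and $B$ to control the other two.

- If $\tau/2<\ell<\tau$, take $\eta=d\xi$ and $B=\lceil\log(1/\xi)/(\tau-\ell)\rceil$. Then $\eta B\le C$, so $\Lambda\le C/\xi$ and $e^{-\bar\ell B}\le C\xi^{\ell/(\tau-\ell)}$. Thus $\eta\Lambda\le Cd$. Since $1+\ell/(\tau-\ell)=2/\omega$, the fourth quantity is at most $Cd^2nN^{-2a-2}\xi^{2/\omega}\le Cd^2$.
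- If $\ell>\tau$, take $\eta=d\xi$. Then $\bar\ell\ge(\ell+\tau)/2$, so $\Lambda\le C$ for every $B$. Choose $B$ with $e^{-\bar\ell B}\le1/n$.
- If $\ell=\tau$, take $B=\lceil\ell^{-1}\log n\rceil$ and $\eta=d\xi/B$. Then $\Lambda\le CB$ and $e^{-\bar\ell B}\le C/n$.

Lemma A.5 gives $\mathcal R_s\ge c\,\xi^2N^{2s-1}$, divided by $(\log n)^2$ in the last case. Now $\xi^2N^{2s-1}$ is the expression under the supremum in (3.3) at $t=N$. Restricting $t$ to integers changes that supremum by at most a constant factor.

*The term $1/m$.* Put $y_0=b+1$ and $z_0=t_0-iy_0$, where $t_0$ is a large multiple of $2\pi$. Let $f_0$ be the density on $[0,1]$ proportional to

$$1+e^{-y_0x}\{\alpha_1(\cos t_0x-1)+\alpha_2\sin t_0x\},\qquad\alpha_1+i\alpha_2=-\frac{2(e^{y_0}-1)}{y_0+it_0},$$

with $\alpha_1,\alpha_2$ real. It is positive for $t_0$ large, and $f_0(0)=f_0(1)$. Direct integration gives $\mathcal Ff_0(z_0)=0$, and hence also $\mathcal Ff_0(-\bar z_0)=0$.

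If $\mathcal Ff_0(\zeta)=0$, then $\mathcal Ff_0(z)/(z-\zeta)$ is the transform of $x\mapsto i\int_x^1f_0(x')e^{i\zeta(x'-x)}dx'$ on $[0,1]$. Put

$$R(z)=\frac{iz}{(z-z_0)(z+\bar z_0)} .$$

By partial fractions, $R\,\mathcal Ff_0=\mathcal Fu$ for a nonzero smooth function $u$ on $[0,1]$. Likewise $R\,\mathcal FG=\mathcal Fv$ with $\int e^{b|x|}|v|<\infty$. Since $R(-\bar z)=\overline{R(z)}$ and $R(0)=0$, both $u$ and $v$ are real and integrate to zero. Lemma A.4(iii) gives $|v(x)|\le Ce^{-b|x|}$.

Take $w(x)=e^{-b|x|}/8$ and $\eta=dm^{-1/2}$, and put

$$f_\pm=f_0\pm\eta u,\qquad g_\pm=\mu\star(G\mp\eta v).$$

Then $f_\pm\in\mathcal X_\ell$ for $\rho$ large. By Lemma A.4, $g_\pm\in\mathcal E_\tau$ and $m\chi^2(g_+,g_-)\le Cd^2$. Both pairs give the same law of $Y$, with transform $\mathcal F\mu\,\mathcal FG\,\mathcal Ff_0\,(1-\eta^2R^2)$. Assouad's lemma with one coordinate gives $\mathcal R_s\ge c\eta^2\ge c/m$. □

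**Proof of Theorem 3.3.** The lower bound is Theorem 3.2. For the upper bound, write $\Psi$ for the right side of (3.4). The risk of $\hat f$ is bounded, so we may assume that $n$ is large. Put

$$N_n=n^{1/(2p+2a+1)},\qquad N_m=m^{1/(2p+2a-1)},\qquad N_\omega=n^{\omega/(2p+\nu)}\le N_n .$$

The minimum in (3.3) equals

$$t^{-2p}\min\big\{1,\ (t/N_m)^{2p+2a-1},\ (t/N_\omega)^{2p+\nu}\big\}.$$

Therefore

$$S_0\ge(N_m\vee N_\omega)^{-2p}. \tag{A.8}$$

*Case $N_\omega\le N_m$.* This includes $\ell\ge\tau$. Theorem 3.1 with $J=N=k_0\vee\lceil N_n\wedge N_m\rceil$ gives, for any $\ell$ and $\tau$,

$$\mathbb E\|\hat f-f_X\|^2\le C(N_n^{-2p}+N_m^{-2p}). \tag{A.9}$$

In the present case this is at most $C\Psi$, by (A.8).

In the two remaining cases $\ell<\tau$, and we take $N=\lfloor N_\omega\rfloor$. Then $N\ge k_0$ and $N^{2a+2}\le n$. With $C_3=2C_0/\tau$ we have $\omega-\omega_k\le C_3k^{-\alpha}$, so the sum in (3.2) is at most

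$$n^{-\omega}\sum_{J<k\le N}k^{\nu-1}n^{C_3k^{-\alpha}}. \tag{A.10}$$

*Case $N_\omega>N_m$ and $\nu>0$.* Take $J=k_0$. For $k\ge\sqrt N$ the last factor in (A.10) is bounded, and these terms contribute at most $CN^\nu n^{-\omega}$. The other terms contribute at most $CN^{\nu/2}n^{C_3k_0^{-\alpha}}n^{-\omega}$. This is of no larger order if $k_0$ is large, since $N$ is of the order of a fixed positive power of $n$.

The risk is thus at most $C(N_\omega^{-2p}+n^{-1}+m^{-1})\le C\Psi$, with a factor $(\log n)^2$ if $\ell=\tau/2$.

*Case $N_\omega>N_m$ and $\nu\le0$.* Here $\ell\in[\ell_*,\tau)$. Let $t_*$ solve $t^{2a-1}/m=t^\nu n^{-\omega}$, so that $t_*<N_m$. With $t_1=t_*\vee1$ we have

$$t_1^\nu n^{-\omega}\le t_1^{2a-1}/m\le\Psi .$$

Take $J=N\wedge\lceil k_0t_1(\log n)^{1/\alpha}\rceil$. Then $J^{2a+1}/n\le N_n^{-2p}$ and $J^{2a-1}/m\le C(\log n)^C\Psi$. Also $N^{-2p}\le CN_\omega^\nu n^{-\omega}\le C\Psi$, because $N_\omega\ge t_1$.

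Every index in (A.10) satisfies $k\ge t_1$ and $k^{-\alpha}\log n\le1$. So (A.10) is at most $C(\log n)\,t_1^\nu n^{-\omega}\le C(\log n)\Psi$. This completes the upper bound.

*The table.* If $\nu>0$, the last two entries of (3.3) increase in $t$, so (A.8) is an equality. This gives the first two rows.

If $\nu\le0$, only the second entry increases. The supremum over all $t>0$ is then $(t_*\wedge N_m)^{2a-1}/m$, which is the expression in the third row. It differs from $S_0$ only if $t_*<1$, and then both are at most $1/m$. For $\omega=0$ we have $t_*=m^{1/(2a)}\ge N_m$, which gives the last row. □

## B Proofs of Section 4

**Proof of Corollary 4.1.** Here $\omega=0$, and taking $t=N_m$ in (3.3) gives $S_s\ge N_m^{-2(p-s)}$. Theorem 3.2 gives the lower bound over $\mathcal X_\ell$, and hence over $\mathcal X$.

The bound (A.9) holds over either class. Since $\|\hat f-f_X\|_p\le2\rho$, interpolation and Jensen's inequality give

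$$\mathbb E\|\hat f-f_X\|_s^2\le C\big(\mathbb E\|\hat f-f_X\|^2\big)^{1-s/p}.$$

This proves the upper bound. □

**Proof of Corollary 4.2.** For $\ell<\tau/2$, use the first row of the table in Theorem 3.3.

For $\ell>\tau/2$, the condition on $m$ says that $\liminf N_m/N_n>0$. It is sufficient by (A.9). If $\ell\ne\tau$, it is necessary by Theorem 3.2 and (A.8), because $\omega<1$ implies $N_\omega/N_n\to0$. If $\ell=\tau$, apply this argument to the subclass $\mathcal X_{3\tau/4}$. □

## References

Belomestny, D., and A. Goldenshluger (2021): "Density deconvolution under general assumptions on the distribution of measurement errors," *Ann. Statist.*, 49, 615–649.

Comte, F., and C. Lacour (2011): "Data-driven density estimation in the presence of additive noise with unknown distribution," *J. R. Statist. Soc. B*, 73, 601–627.

Comte, F., and G. Mabon (2017): "Laguerre deconvolution with unknown matrix operator," *Math. Methods Statist.*, 26, 237–266.

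Delattre, S., M. Hoffmann, D. Picard, and T. Vareschi (2012): "Blockwise SVD with error in the operator and application to blind deconvolution," *Electron. J. Statist.*, 6, 2274–2308.

Diggle, P. J., and P. Hall (1993): "A Fourier approach to nonparametric deconvolution of a density estimate," *J. R. Statist. Soc. B*, 55, 523–531.

Fan, J. (1993): "Adaptively local one-dimensional subproblems with application to a deconvolution problem," *Ann. Statist.*, 21, 600–610.

Gassiat, É., S. Le Corff, and L. Lehéricy (2022): "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, 50, 303–323.

Hoffmann, M., and M. Reiss (2008): "Nonlinear estimation for linear inverse problems with error in the operator," *Ann. Statist.*, 36, 310–336.

Johannes, J. (2009): "Deconvolution with unknown error distribution," *Ann. Statist.*, 37, 2301–2323.

Johannes, J., and M. Schwarz (2013): "Adaptive circular deconvolution by model selection under unknown error distribution," *Bernoulli*, 19, 1576–1611.

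Johannes, J., S. Van Bellegem, and A. Vanhems (2007): "A unified approach to solve ill-posed inverse problems in econometrics," CORE Discussion Paper 2007/83. See also "Convergence rates for ill-posed inverse problems with an unknown operator," *Econometric Theory*, 27 (2011), 522–545.

Lane, R. G., and R. H. T. Bates (1987): "Automatic multidimensional deconvolution," *J. Opt. Soc. Am. A*, 4, 180–188.

Meister, A. (2007): "Deconvolving compactly supported densities," *Math. Methods Statist.*, 16, 63–76.

Neumann, M. H. (1997): "On the effect of estimating the error density in nonparametric deconvolution," *J. Nonparametr. Statist.*, 7, 307–330.

Titchmarsh, E. C. (1926): "The zeros of certain integral functions," *Proc. London Math. Soc.*, 25, 283–302.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation.* Springer, New York.

Vareschi, T. (2015): "Noisy Laplace deconvolution with error in the operator," *J. Statist. Plann. Inference*, 157–158, 16–35.

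Young, R. M. (1980): *An Introduction to Nonharmonic Fourier Series.* Academic Press, New York.

Zhang, S., and R. J. Karunamuni (2000): "Boundary bias correction for nonparametric deconvolution," *Ann. Inst. Statist. Math.*, 52, 612–629.
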